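# Sampling from (almost) one random point for uniform Glivenko–Cantelli classes, with application to stochastic dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many random bits a blind sampler needs in order to match independent sampling, uniformly over a class of functions that it does not know. The domain is $\{0,1\}^L$ and the functions take values in $[0,1]$. The class may be infinite-dimensional: only a bound $r(n)\to0$ on its worst-case Rademacher complexity is given. For fixed $r$, sample size $n$ and $\varepsilon>0$, we show that $L+o(L)$ bits give expected uniform deviation at most $2r(n)+\varepsilon$. If $\sum_j r(2^j)\log j<\infty$, then $L+O(1)$ bits suffice. Conversely, if $\sum_j r(2^j)=\infty$ and $r(n)=\Omega(n^{-1/4})$, samplers with boundedly many points and $L+O(1)$ bits cannot reach small error. For $r(n)=(\log_2 2n)^{-\beta}$, one random point and boundedly many further bits are therefore enough exactly when $\beta>1$.

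## 1 Introduction to derandomized sampling

A blind sampler chooses its points before seeing any label. Teytaud, Gelly and Mary [TGM] ask how far such a sampler can be derandomized, in regression, before it loses the robustness of independent sampling. They show that finitely many random bits per point cannot give universal consistency. They then propose that one random point, used as a shift, is enough. (We do not use this second statement. Its proof brackets Borel sets between finite unions of boxes, which requires Jordan measurability.)

We study their question for the finite-sample guarantee behind empirical risk minimization: empirical means should be close to true means, uniformly over a class. A point is a string of $L$ bits, for instance the digits of a state or the seed of a simulator. Two extremes are known:

- $n$ independent points use $nL$ bits and work for every uniform Glivenko–Cantelli class [ABCH97];
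- with at most $L-\log_2(2n)$ bits, all the possible samples together miss half of the domain, so the sampler fails on a single function (see [CEG95]).

We show that, to first order in $L$, the second extreme is the right one.

### 1.1 Limitations of approaches based on smoothness or ergodicity

Low-discrepancy points give fast rates for sufficiently regular functions [CM03]. The regularity must hold in the coordinates used by the sampler, and composition with a simulator can destroy it. Ergodic sampling gives uniform convergence on countable VC classes [AN10], but gives no rate.

### 1.2 Limitations of approaches based on pseudorandomness

Averaging samplers estimate the mean of one function from $L+O(1)$ bits, at fixed accuracy and confidence [Zuc97, XZ25]. A union bound extends this to a finite class at the cost of the logarithm of its cardinality. That logarithm can be of order $vL$ for VC dimension $v$, and the classes used in nonparametric regression are much larger.

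The difficulty is real. Take the pairwise independent sample $s+c_is'$ of [CG89], with the $c_i$ in a small subfield. It lies on an affine line over that subfield. Such lines have negligible measure and VC dimension 2, so uniform convergence fails.

The closest result to ours is Lafforgue's construction of expanders with respect to Banach spaces of nontrivial type [Laf09]. It handles the classes $x\mapsto\lambda(\Phi(x))$, where $\Phi$ takes values in the unit ball of a fixed such space and $\lambda$ ranges over the dual ball. We assume no representation of this kind.

### 1.3 Why uniform guarantees matter in dynamic problems

In dynamic programming, the target at one time step is computed from the function learnt at the next. When the sample is reused, the target depends on the sample, and a guarantee for each fixed target does not apply. A uniform guarantee does. Since value functions are often fitted by kernel methods, as in [TGM], it is needed for infinite-dimensional classes.

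### 1.4 Overview of results

Let $r(n)\to0$ bound the Rademacher complexity of the class. Fix the sample size and the accuracy, and let $L$ grow.

- *Does a richer class require more random points?* Not to first order: $L+o(L)$ bits suffice for every $r$ (theorem 2.4). No single bound on the $o(L)$ term holds for all $r$ (corollary 2.6).
- *When are $L+O(1)$ bits enough?* It suffices that $\sum_j r(2^j)\log j<\infty$ (theorem 2.5), which covers every polynomial rate. When $r(n)=\Omega(n^{-1/4})$, it is necessary that $\sum_j r(2^j)<\infty$ (theorem 2.3). We do not close the gap of $\log j$.

The main step is lemma 2.8. It replaces the uniform distribution on a vector space by a mixture of uniform distributions on subspaces. The dimension drops by a constant factor, and the price is a single Rademacher average.

Two ingredients are borrowed. The sets in lemma 2.8 form a Ruzsa–Szemerédi graph of the type built in [FLN+02]; related configurations of subspaces occur in amortized conditional disclosure of secrets [AA18]. The passage to $L+O(1)$ bits adapts a method from Banach property (T), in which estimates on Heisenberg subgroups make a sequence of measures Cauchy [Laf09, Opp22, LS23]. Working with elementary matrices over a matrix ring follows [Kas07, EJ10].

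## 2 Mathematical elements

Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs, and $Pf$ is the mean of $f$ on $\{0,1\}^L$.

**Definition 2.1** *A **rate** is a nonincreasing sequence $r(1),r(2),\dots$ in $(0,1]$ that tends to $0$.*

*A class $\mathcal F$ of $[0,1]$-valued functions **has rate** $r$ if, for all $n$ and all points $x_1,\dots,x_n$, not necessarily distinct,*
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\sigma_if(x_i)\Big|\le r(n).\tag{1}$$

*A **sampler** with $B$ bits and $n$ points maps a uniform element of $\{0,1\}^B$ to points $x_1,\dots,x_n\in\{0,1\}^L$. Its **error** on $\mathcal F$ is*
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n f(x_i)-Pf\Big|.$$

*The sampler has **overhead** $b$ if $B\le L+b$ and $n\le2^b$.*

Up to measurability conditions, the classes that have some rate are the uniform Glivenko–Cantelli classes [ABCH97]. If $\mathcal F$ has rate $r$ and $\varphi$ is a fixed or random map into its domain, then $\{x\mapsto\mathbb Ef(\varphi(x)):f\in\mathcal F\}$ has rate $r$, by Jensen's inequality. Our positive results therefore apply to any distribution simulated from $L$ bits.

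**Theorem 2.2 (Independent sampling)** *If $\mathcal F$ has rate $r$ and $x_1,\dots,x_n$ are independent with law $Q$ on a finite set, then $\mathbb E\sup_f|\frac1n\sum_if(x_i)-Qf|\le2r(n)$.*

**Proof:** This is the classical symmetrization inequality [LT91]. □

**Theorem 2.3 (Slow rates require a large overhead)** *Let $r$ be a rate with $r(n)\ge\kappa n^{-1/4}$ for all $n$, where $\kappa>0$. There is $c=c(\kappa)>0$ such that every sampler on $\{0,1\}^L$ with integer overhead $b\ge1$ has error at least*
$$c\,\min\Big(1,\sum_{j\in I}r(4^j)\Big),\qquad I=\{j\in\mathbb N:\ 6b\le2^j\le L/2\},$$
*on some class of rate $r$.*

**Proof:** We may assume that $I$ is nonempty. Call a point *heavy* if it appears in the sample for more than $2^{2b+2}$ values of the random bits, and *light* otherwise. There are at most $2^{L+2b}$ incidences, so at most a quarter of the points are heavy.

Join two light points when they appear in a common sample, and let $d$ be the graph distance. Closed neighborhoods have at most $1+2^{3b+2}\le2^{6b}$ points. For $j\in I$, put $R_j=2^{j-\min I}$. The ball $\mathcal B(y,R_j)$ around a light point $y$ then has at most $2^{2^j}\le2^L/4$ points.

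Put $\Sigma=\sum_{j\in I}r(4^j)$, $a_j=r(4^j)/\max(1,\Sigma)$ and $a=\sum_j a_j=\min(1,\Sigma)$. For light $y$, define
$$g_y=a\mathbf 1_{\rm heavy}+\sum_{j\in I}a_j\mathbf 1_{\mathcal B(y,R_j)}.$$
Then $Pg_y\le a/2$. Every sample has $g_y=a$ at all its points for some $y$: take a light point of the sample, or any $y$ if there is none. The error on $\{g_y\}$ is thus at least $a/2$.

It remains to bound the left side of (1) for this class, at arbitrary points $x_1,\dots,x_n$. We use the standard bound $\sqrt{2\ln(2N)/n}$, valid for $N$ vectors of $[0,1]^n$ and for their convex hull. Split $g_y$ into three parts.

- The term $a\mathbf 1_{\rm heavy}$ contributes at most $n^{-1/2}$.
- The terms with $4^j\le n$ involve balls of at most $2^{\sqrt n}$ points. Their sum vanishes at all the $x_i$, except for at most $n2^{\sqrt n}$ centers $y$. They contribute $O(n^{-1/4})$.
- The terms with $4^j>n$ have $a_j\le r(n)$. They vanish at all the $x_i$ unless some light $x_i$ is at finite distance from $y$. In that case let $x^*$ be a nearest one, and put $D(x)=\max(d(y,x^*),d(x^*,x))$. For every light $x_i$,
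$$D(x_i)/2\le d(y,x_i)\le2D(x_i).$$
The conditions $d(y,x_i)\le R_j$ and $D(x_i)\le R_j$ therefore disagree for at most one $j$. Replacing the first by the second changes the sum by at most $r(n)$ at each $x_i$. The new sum lies in the convex hull of $0$ and the indicators of balls centered at the $x_i$, and these balls have at most $n^2$ traces on the $x_i$. This part contributes at most $r(n)+O(\sqrt{\ln(2n)/n})$.

The total is at most $Cr(n)$ for some $C=C(\kappa)\ge1$. The class $\{g_y/C\}$ has rate $r$, and the error on it is at least $a/(2C)$. □

The next two theorems show that this obstruction is nearly the only one. In both, the sampler draws one uniform point $s$, and then $n$ independent points from a distribution $Q_s$ that needs few bits. This two-stage form is common for averaging samplers [XZ25]. By theorem 2.2, the error is at most $2r(n)+\varepsilon$ as soon as
$$\mathbb E_s\sup_{f\in\mathcal F}|Q_sf-Pf|\le\varepsilon\quad\text{for every class of rate } r.\tag{2}$$

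We need some notation. Fix $r$. For a signed measure $\nu$ on a finite group $G$, put
$$\|\nu\|=\sup_{\mathcal F}\ \mathbb E_{s}\sup_{f\in\mathcal F}\Big|\sum_{g\in G}\nu(g)f(gs)\Big|,$$
where $s$ is uniform in $G$ and $\mathcal F$ ranges over the classes of rate $r$ on $G$. This is a seminorm. Products of measures are convolutions, and $u_H$ is the uniform distribution on a subgroup $H$. We use the following facts repeatedly.

- For probability measures $\alpha$ and $\beta$, we have $\|\alpha\nu\beta\|\le\|\nu\|$. Indeed, a left translation of $\nu$ replaces $\mathcal F$ by another class of rate $r$, and a right translation preserves the law of $s$.
- If $G$ acts on a finite set and $s$ is uniform in that set, then $\mathbb E_s\sup_f|\sum_g\nu(g)f(gs)|\le\|\nu\|$ for every class of rate $r$ on the set. To see this, replace $s$ by $g's$ with $g'$ uniform in $G$, and condition on $s$.
- In particular, taking the image of $\nu$ under a homomorphism does not increase $\|\nu\|$.

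For an integer $t\ge1$, put $p_t=(3t)^{16t}$.

**Theorem 2.4 (Almost one random point is enough for every rate)** *For every rate $r$ and all $\varepsilon,\alpha>0$, there is $K$ with the following property. For all $L$ and $n$, some sampler with $n$ points and at most $L+n(\alpha L+K)$ bits has error at most $2r(n)+\varepsilon$ on every class of rate $r$. In particular, for fixed $r$, $n$ and $\varepsilon$, this error is reached with $L+o(L)$ bits.*

**Proof:** Choose $h\ge1$ with $2^{-h}\le\alpha$, and then $t$ with $16h\,r(2^t)\le\varepsilon$. Put $\ell=\max(2p_t,\lceil2^{-h}L\rceil)$. Lemma 2.8, proved below, gives a random subspace $W$ of $\mathbb F_2^L$ with $\dim W\le\ell$ and
$$\|u_{\mathbb F_2^L}-\mathbb Eu_W\|\le\varepsilon.$$
To draw from $Q_s$, draw $W$, then a uniform $w\in W$, and return $s+w$. This satisfies (2) and uses at most $\ell+8h(t+2^t)$ bits. □

For the next theorem, let $V$ be a finite-dimensional space over $\mathbb F_2$, and work in $G=GL(V^3)$. For $x\in\mathrm{End}(V)$ and $i\ne j$, let $e_{ij}(x)\in G$ act on $(s_1,s_2,s_3)$ by adding $xs_j$ to $s_i$. For a subspace $A$ of $\mathrm{End}(V)$, let $[ij]_A$ be the uniform distribution on the subgroup $e_{ij}(A)$. Let $A^2$ be the span of the products of two elements of $A$, and let $A^4=(A^2)^2$.

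**Theorem 2.5 (One random point is enough for summable rates)** *Assume that*
$$\sum_{j\ge2}r(2^j)\log j<\infty.\tag{3}$$
*For every $\varepsilon>0$ there is $K=K(r,\varepsilon)$ with the following property. For all $L$ and $n$, some sampler with $n$ points and at most $L+Kn$ bits has error at most $2r(n)+\varepsilon$ on every class of rate $r$.*

**Proof:** We define measures $w_k$ of increasing support. We show that successive ones are close, and that the last one is almost independent sampling. The sampler uses the first one.

*Step 1: the measures.* Let $V=(\mathbb F_2^2)^{\otimes m}$, and let $\rho$ shift the $m$ factors cyclically. For $1\le k\le m$, let $\mathcal M_k$ be the algebra of operators that act on the first $k$ factors only. It is isomorphic to the algebra of $2^k\times2^k$ matrices. Put
$$A_k=\mathrm{span}\{x\rho^ey:\ x,y\in\mathcal M_k,\ |e|\le k\},\qquad w_k=[12]_{A_k}[23]_{A_k}[31]_{A_k}.$$
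Both $A_k$ and $A_k^2$ are stable under left and right multiplication by $\mathcal M_k$. Their dimensions are at most $(2k+1)16^k\le2^{6k}$ and $2^{12k}$ respectively.

We claim that
$$A_k\subset A_{k'}\subset A_k^4\qquad\text{if } k\le k'\le\min(2k,m).\tag{4}$$
The first inclusion is clear. For the second, put $f=k'-k$. The algebra $\rho^f\mathcal M_k\rho^{-f}$ acts on the factors $f+1,\dots,k'$. Its products with $\mathcal M_k$, in either order, span $\mathcal M_{k'}$. Hence $\mathcal M_{k'}\rho^e\mathcal M_{k'}$ lies in the span of
$$(\mathcal M_k\rho^f\mathcal M_k)\,\rho^e\,(\mathcal M_k\rho^{-f}\mathcal M_k).$$
Since $\rho^e\in A_k^2$ for $|e|\le2k$, this proves (4).

For $k\ge28$, let $t_k$ be the largest $t\ge1$ with $2^{t+1}p_t\le2^k$, and put $\eta_k=200k\,r(2^{t_k})$. Lemma 2.9 below, with $h=12k$, gives the following statement.

$(\ast)$ *Let $A$ be $A_k$ or $A_k^2$, and let $\{i,j,l\}=\{1,2,3\}$. Then $[ij]_A[jl]_A$ and $[jl]_A[ij]_A$ are both within $\eta_k$ of the same measure $u_H$, where the group $H$ contains $e_{il}(A^2)$.*

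*Step 2: successive measures are close.* Take $28\le k\le k'\le\min(2k,m)$. Write $A=A_k$, $w=w_k$, $w'=w_{k'}$ and $\eta=\eta_k$, and note that $\eta_{k'}\le2\eta$. If $w$ is within $\gamma$ of a measure that is left invariant under a subgroup $H$, then
$$\|u_Hw-w\|\le2\gamma.\tag{5}$$

- Statement $(\ast)$ applies to any two of the three factors of $w$. Exchanging adjacent factors therefore costs at most $2\eta$, and every reordering of the factors is within $6\eta$ of $w$.
- Put any chosen pair of factors first, and apply $(\ast)$ to it. Inequality (5), with $\gamma=7\eta$, gives
$$\|[il]_{A^2}w-w\|\le14\eta\qquad\text{for } il=13,\ 21,\ 32.$$
- It follows that $w$ is within $28\eta$ of $[13]_{A^2}[32]_{A^2}w$. By $(\ast)$, it is then within $29\eta$ of a measure that is left invariant under $e_{12}(A^4)$. By (4) and (5),
$$\|[12]_{A_{k'}}w-w\|\le58\eta.$$
The same holds for $23$ and $31$, by cyclic permutation of the indices. Telescoping gives $\|w'w-w\|\le174\eta$.
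- The measure $w'$ is within $6\eta_{k'}$ of a reordering that ends with any chosen factor $[ij]_{A_{k'}}$. That reordering is right invariant under $e_{ij}(A)$. So $\|w'[ij]_A-w'\|\le12\eta_{k'}$ for $ij=12,23,31$, and telescoping gives $\|w'w-w'\|\le36\eta_{k'}\le72\eta$.

Together these give
$$\|w_k-w_{k'}\|\le246\,\eta_k.\tag{6}$$

*Step 3: summation.* The number of $k$ with $t_k=t$ is $O(\log(t+1))$. So (3) gives $\sum_kr(2^{t_k})<\infty$, and Cauchy condensation gives $\sum_j\eta_{2^j}<\infty$. Choose a power of two $k_0\ge32$, depending only on $r$ and $\varepsilon$, such that
$$246\sum_{j\ge0}\eta_{2^jk_0}+3\cdot2^{-2^{k_0}}\le\varepsilon/2.$$

Let $m\ge k_0$. We have $A_m=\mathrm{End}(V)$. An element drawn from $w_m$ therefore acts as follows. It makes $s_3$ uniform if $s_1\neq0$. It then makes $s_2$ uniform if the new $s_3$ is nonzero, and finally makes $s_1$ uniform if the new $s_2$ is nonzero. On average over $s$, the result is within $3/|V|\le3\cdot2^{-2^{k_0}}$ of uniform in total variation.

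Apply (6) along $k_0,2k_0,4k_0,\dots$, with a last step that ends at $m$. For every class of rate $r$ on $V^3$, we obtain
$$\mathbb E_s\sup_f\Big|\sum_gw_{k_0}(g)f(gs)-Pf\Big|\le\varepsilon/2.\tag{7}$$

*Step 4: arbitrary $L$.* Put $K=6\cdot2^{6k_0}$. If $L<3\cdot2^{k_0}$, use independent sampling. Otherwise choose $m\ge k_0$ with $3\cdot2^m\le L<6\cdot2^m$. The first $3\cdot2^m$ coordinates and the last $3\cdot2^m$ coordinates form two windows that cover all the coordinates. Identify each window with $V^3$.

For $i=1,2$, let $T_i$ be the Markov operator that applies to window $i$ an element drawn from $w_{k_0}$. Let $P_i$ be the operator that resamples this window uniformly. Then $P_1P_2f=Pf$, and
$$T_1T_2f-Pf=T_1(T_2-P_2)f+(T_1-P_1)P_2f.$$
The operator $T_1$ preserves the uniform distribution, and the class $\{P_2f\}$ has rate $r$. Apply (7) to each term, with the coordinates outside the window fixed. This gives (2) for $Q_s=T_1T_2(s,\cdot)$. One draw from $Q_s$ uses $6\dim A_{k_0}\le K$ bits. □

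**Corollary 2.6 (Location of the threshold)** *Let $r_\beta(n)=(\log_22n)^{-\beta}$ with $\beta>0$.*

- *If $\beta>1$, any prescribed positive error can be reached on all classes of rate $r_\beta$ with an overhead independent of $L$.*
- *If $\beta\le1$, there is $c>0$ such that error less than $c$ on all these classes requires overhead $\Omega(L^{1/8})$. If $\beta<1$, it requires overhead at least $L^{1-o(1)}$.*
- *For every function $b(L)=o(L)$, there is a rate for which samplers of overhead $b(L)$ have worst-case error bounded away from $0$ for infinitely many $L$.*

**Proof:** The first point follows from theorem 2.5.

For the second, theorem 2.3 forces $\sum_{j\in I}(2j+1)^{-\beta}<1$. If $I$ is empty, then $b\ge L/24$. Otherwise, comparison with an integral gives $2\min I+1\ge e^{-2}(2\max I+3)$, so $b=\Omega(L^{1/8})$. We also have $|I|<(2\log_2L)^\beta$, while $|I|\ge\log_2(L/24b)$. This gives the claim for $\beta<1$.

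For the third point, we may assume that $b(L)$ is a positive integer. Choose $0=L_0<L_1<\cdots$ such that $|I|\ge i$ when $L=L_i$. Put $r(n)=\max(n^{-1/4},1/i)$ for $L_{i-1}^2<n\le L_i^2$. The sum in theorem 2.3 is at least $1$ at each $L_i$ with $i\ge1$. □

We now prove the lemmas used above.

**Lemma 2.7 (Random signs)** *Let $\alpha_1,\dots,\alpha_q$, and $\beta_\sigma$ for $\sigma\in\{-1,1\}^q$, be probability measures on a finite group. Then*
$$\Big\|\mathbb E_\sigma\frac1q\sum_{i=1}^q\sigma_i\,\alpha_i\beta_\sigma\Big\|\le r(q).$$

**Proof:** Draw $\sigma$ and then $b\sim\beta_\sigma$. Independently, draw $a_i\sim\alpha_i$ and a uniform $s$. For a given class, Jensen's inequality bounds the relevant expectation by
$$\mathbb E\sup_f\Big|\frac1q\sum_i\sigma_if(a_ibs)\Big|.$$
The element $bs$ is uniform and independent of $(\sigma,a_1,\dots,a_q)$. So the signs are independent of the points $a_ibs$, and (1) applies. □

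**Lemma 2.8 (From a space to a small subspace)** *Let $t,h\ge1$, $\ell\ge2p_t$ and $a\le2^h\ell$ be integers. There is a random subspace $W$ of $\mathbb F_2^a$, of dimension at most $\ell$ and generated from at most $8h(t+2^t)$ bits, such that for every $c\ge1$*
$$\big\|u_{\mathbb F_2^a\otimes\mathbb F_2^c}-\mathbb E\,u_{W\otimes\mathbb F_2^c}\big\|\le16h\,r(2^t).$$

**Proof:** Write $q=2^t$ and $p=p_t$.

*Almost orthogonal vectors.* There are $64^t$ words of length $2t$ on $8$ letters. Each agrees in $t$ or more positions with at most $\binom{2t}{t}8^t\le32^t$ of them. A greedy choice gives $q$ words that pairwise agree in at most $t$ positions. Encoding each letter by a unit vector, we obtain $v_1,\dots,v_q\in\{0,1\}^{16t}$ with
$$v_i\cdot v_i=2t,\qquad0\le v_i\cdot v_j\le t\quad(i\ne j).$$

*Induced matchings.* Let $\Gamma=(\mathbb Z/3t\mathbb Z)^{16t}$, which has $p$ elements. Put
$$B_i=\{\gamma\in\Gamma:\ v_i\cdot\gamma\in[0,t-1]\},\qquad C_i=\{\gamma\in\Gamma:\ v_i\cdot\gamma\in[2t,3t-1]\}.$$
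These sets have $p/3$ elements. We have $B_i+v_i=C_i$, whereas $B_i+v_j$ is disjoint from $C_i$ for $j\ne i$.

*Subspaces.* Let $T_j$ be the operator on $\mathbb F_2^\Gamma$ that sends the basis vector $\gamma$ to the basis vector $\gamma+v_j$. Put $T_\sigma=\sum_{j:\sigma_j=1}T_j$. In the space $E=\mathbb F_2^\Gamma\times\mathbb F_2^\Gamma$, of dimension $2p$, consider
$$U_i=\mathbb F_2^{B_i}\times\mathbb F_2^{\Gamma\setminus C_i},\qquad S_\sigma=\{(x,T_\sigma x):x\in\mathbb F_2^\Gamma\}.$$
The map $(x,y)\mapsto y+T_\sigma x$ identifies $E/S_\sigma$ with $\mathbb F_2^\Gamma$. It sends $U_i$ onto $\mathbb F_2^{\Gamma\setminus C_i}+T_\sigma\mathbb F_2^{B_i}$. The projection of $T_\sigma\mathbb F_2^{B_i}$ on the coordinates in $C_i$ is all of $\mathbb F_2^{C_i}$ if $\sigma_i=1$, and is zero otherwise. Therefore
$$U_i+S_\sigma=E\ \text{ if }\sigma_i=1,\qquad\operatorname{codim}(U_i+S_\sigma)=p/3\ \text{ if }\sigma_i=-1.\tag{8}$$

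*One reduction.* Let $F$ be a space of dimension $a'\ge2p$. Write $F=E^{k}\oplus F_0$, where $E^k$ is the direct sum of $k=\lfloor a'/(2p)\rfloor\ge a'/(4p)$ copies of $E$. Put $U_i'=U_i^{k}\oplus F_0$ and $S'_\sigma=S_\sigma^{k}$. By (8), the sum $U_i'+S'_\sigma$ is $F$ if $\sigma_i=1$. Otherwise it has codimension $kp/3\ge a'/12$.

Let $F'=U_i'+S'_\sigma$, where $(i,\sigma)$ is uniform among the pairs with $\sigma_i=-1$. This choice uses $t+q-1$ bits. Apply lemma 2.7 to the uniform distributions on $U_i'\otimes\mathbb F_2^c$ and $S'_\sigma\otimes\mathbb F_2^c$. Their convolution is uniform on $(U_i'+S'_\sigma)\otimes\mathbb F_2^c$, and each sign has probability $1/2$. Hence
$$\|u_{F\otimes\mathbb F_2^c}-\mathbb Eu_{F'\otimes\mathbb F_2^c}\|\le2r(q),\qquad\dim F'\le\tfrac{11}{12}\dim F.$$

*Iteration.* Start from $\mathbb F_2^a$ and repeat the reduction while the dimension exceeds $\ell$. Since $(11/12)^8<1/2$, at most $8h$ reductions occur. Their errors add by the triangle inequality. □

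**Lemma 2.9 (Two elementary subgroups)** *Let $t,h\ge1$. Let $\mathcal M$ be a subalgebra of $\mathrm{End}(V)$ that contains the identity and is isomorphic to the algebra of $M\times M$ matrices over $\mathbb F_2$, where $M\ge2^{t+1}p_t$. Let $A$ be a subspace of $\mathrm{End}(V)$ of dimension at most $2^h$, stable under left and right multiplication by $\mathcal M$. For $\{i,j,l\}=\{1,2,3\}$, let $H$ be the group generated by $e_{ij}(A)$, $e_{jl}(A)$ and $e_{il}(A^2)$. Then $[ij]_A[jl]_A$ and $[jl]_A[ij]_A$ are both within $(16h+2)\,r(2^t)$ of $u_H$.*

**Proof:** We first reduce to matrix multiplication. Put $a=(\dim A)/M$. As a right $\mathcal M$-module, $A$ is isomorphic to $\mathbb F_2^{a\times M}$. As a left module, it is isomorphic to $\mathbb F_2^{M\times a}$. The product $A\times A\to A^2$ factors through $A\otimes_{\mathcal M}A$, which the matrix product identifies with $\mathbb F_2^{a\times a}$.

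Thus $H$ is a homomorphic image of the group $\widehat H$ of triples $(x,y,z)\in\mathbb F_2^{a\times M}\times\mathbb F_2^{M\times a}\times\mathbb F_2^{a\times a}$, with product
$$(x,y,z)(x',y',z')=(x+x',\ y+y',\ z+z'+xy').$$
Its three coordinate subgroups $X,Y,Z$ map onto $e_{ij}(A)$, $e_{jl}(A)$ and $e_{il}(A^2)$. It is enough to prove the bound in $\widehat H$. There $Z$ is central, and $u_{\widehat H}=u_Xu_Zu_Y=u_Yu_Zu_X$.

Put $q=2^t$ and $\ell=2p_t$. The elements of $W\otimes\mathbb F_2^a$ are matrices of rank at most $\dim W$. Lemma 2.8 therefore gives a probability measure $\lambda$ on $Z$, carried by matrices of rank at most $\ell$, with
$$\|u_Z-\lambda\|\le16h\,r(q).\tag{9}$$

Fix such a matrix $z$, and write $z=z_1z_2$ with $z_1\in\mathbb F_2^{a\times\ell}$ and $z_2\in\mathbb F_2^{\ell\times a}$. Since $M\ge q\ell$, we can choose $q$ disjoint blocks of $\ell$ indices in $\{1,\dots,M\}$. Define two families of matrices:

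- $y_k\in Y$ equals $z_2$ on the rows of block $k$, and is zero elsewhere;
- $x_\sigma\in X$ equals $z_1$ on the columns of each block $k$ with $\sigma_k=1$, and is zero elsewhere.

The commutator of $x_\sigma$ and $y_k$ is the matrix product $x_\sigma y_k\in Z$. It equals $z$ if $\sigma_k=1$, and $0$ otherwise. Writing $\delta$ for point masses, we get
$$u_X\delta_{y_k}\delta_{x_\sigma}u_Y=\begin{cases}u_X\delta_zu_Y&\text{if }\sigma_k=1,\\ u_Xu_Y&\text{if }\sigma_k=-1.\end{cases}$$
Apply lemma 2.7 to $\delta_{y_k}$ and $\delta_{x_\sigma}$, then multiply by $u_X$ on the left and $u_Y$ on the right. This gives
$$\|u_X\delta_zu_Y-u_Xu_Y\|\le2r(q).$$
Averaging over $z\sim\lambda$ and using (9), we find $\|u_{\widehat H}-u_Xu_Y\|\le(16h+2)r(q)$.

For $u_Yu_X$, exchange the roles. Let $x_k$ carry $z_1$ on block $k$ only, and let $y_\sigma$ carry $z_2$ on the blocks with $\sigma_k=1$. The same argument applies to $u_Y\delta_{x_k}\delta_{y_\sigma}u_X$. □

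## 3 Application to stochastic dynamic programming

We give two consequences: (i) value function learning with one sample for all time steps, and (ii) policy search from one random scenario.

### 3.1 Value function learning

Consider a problem with horizon $T$, finitely many actions $a$, noise $\xi$, transitions $\varphi_\tau$, and costs $c_\tau$ with values in $[0,1]$. Its Bellman operators are
$$B_\tau J(x)=\min_a\mathbb E_\xi\big[c_\tau(x,a,\xi)+J(\varphi_\tau(x,a,\xi))\big].$$
Training states are generated from $L$ bits, and $\|\cdot\|_2$ refers to their distribution.

Let $\mathcal H$ be a class of $[0,1]$-valued functions, and fix $\widehat J_{T+1}\in\mathcal H$. Going backwards in time, let $\widehat J_\tau$ minimize over $\mathcal H$ the empirical squared distance to $B_\tau\widehat J_{\tau+1}$. We assume that the minima are attained. The same $n$ states are used at every step.

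**Corollary 3.1** *Let $\mathcal H$ have rate $r$, with $r(n)\ge n^{-1/2}$, and let $\varepsilon>0$. There is a blind sampler such that*
$$\mathbb E\max_{\tau\le T}\Big(\|\widehat J_\tau-B_\tau\widehat J_{\tau+1}\|_2^2-\inf_{J\in\mathcal H}\|J-B_\tau\widehat J_{\tau+1}\|_2^2\Big)\le Cr(n)+\varepsilon,$$
*where $C$ depends only on $T$ and the number of actions. With all parameters other than $L$ fixed, the sampler uses $L+o(L)$ bits, and $L+O(1)$ bits if (3) holds.*

**Proof:** Consider the losses $(J-B_\tau J')^2/4$, for $J,J'\in\mathcal H$ and $\tau\le T$. Composition with random maps preserves rates. Sums and finite unions add the bounds in (1). Minima and squares cost constant factors, by the contraction principle [LT91]. The loss class therefore has rate $\min(1,C'r)$, where $C'$ depends only on $T$ and the number of actions.

The excess loss of an empirical minimizer is at most twice the uniform deviation over this class. Theorems 2.4 and 2.5 give the result. □

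For example, a ball in the reproducing kernel Hilbert space of a bounded kernel, clipped to $[0,1]$, has rate $O(n^{-1/2})$ [BM02]. It satisfies (3) whatever the dimension of the state space.

### 3.2 Policy search

In scenario-based policy search [NJ00], all policies are evaluated on the same $n$ noise trajectories. Suppose that one trajectory consumes $L$ bits. Suppose also that the returns of the policies, as $[0,1]$-valued functions of the trajectory, form a class whose rate satisfies (3).

By theorem 2.5, the $n$ scenarios can be generated from one random scenario and $K(r,\varepsilon)$ further bits each. The empirically best policy then has expected suboptimality at most $4r(n)+2\varepsilon$. The generator does not depend on the dynamics, and depends on the policies only through $r$.

## 4 Conclusion

For bounded classes with a known rate $r$, at fixed sample size and accuracy, we have shown the following.

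- The uniform guarantee of independent sampling can be kept, up to $\varepsilon$, with $L+o(L)$ random bits.
- Under (3), it can be kept with $L+O(1)$ bits.
- On the scale $r(n)=(\log_22n)^{-\beta}$, a bounded overhead is possible exactly when $\beta>1$. At $\beta=1$ the overhead is already a power of $L$.

Two limitations remain. The first is the factor $\log j$ in (3), which comes from the size $p_t=2^{O(t\log t)}$ of the configuration (8). A configuration with $2^t$ signs, constant relative codimension and dimension $2^{O(t)}$ would remove it. The condition $\sum_jr(2^j)<\infty$ would then be necessary and sufficient among rates that are $\Omega(n^{-1/4})$.

The second is the size of the constants. For a polynomial rate, the proof gives $K=(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$. The samplers are explicit, but they are not practical in this form, and we report no experiments.
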